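# How Much Is Undetectable Curtailment Worth? Tight Bounds under Gaussian Load Errors and Bounded Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator can sometimes raise its locational marginal prices sharply by withholding too little generation to be detected. We ask how much this is worth on average. We consider a DC power flow market with prices confined to $[0,L]$ and independent Gaussian load errors of standard deviation $\sigma$. A fully informed aggregator produces $q$ at each of $k$ buses and can hide a curtailment of $\tau\le q$ at each. Let $x=\tau\sqrt k/\sigma$ and $y=q\sqrt k/\sigma$. We show that the worst-case expected curtailment profit is of order $Lkq\min\{x,1\}$ over radial networks, and of order $Lkq\min\{k^{1/4}x,\sqrt x,y,1\}$ over all networks. The second expression is an upper bound with constant one, whatever the size of the network. Planar networks attain it up to a constant factor. For every $\epsilon>0$, planar networks with polynomially many buses attain it up to a factor $O(k^\epsilon)$.

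**Index Terms:** Aggregators, strategic curtailment, market power, locational marginal price (LMP), load uncertainty.

## I. Introduction

A system operator cannot easily tell whether a fleet of rooftop solar panels is producing all that it could. The aggregator that runs the fleet can therefore withhold a little output unnoticed. Azizan Ruhi, Dvijotham, Chen and Wierman [1] showed that this can be very profitable. In their six-bus example, withholding 0.15 MW out of about 375 MW raises the aggregator's price by 29%. In their case studies, the profit from a 1% curtailment grows with the number of buses that the aggregator holds.

Such gains arise because LMPs are piecewise constant in the loads. In a state close to a price jump, an arbitrarily small curtailment triggers the jump. A worst-case analysis over states thus says nothing about the benefit of closer monitoring. Loads fluctuate, however, and what matters over many dispatch intervals is the average profit.

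It is not obvious that the average is small. A meshed network can have a vast number of price regions, and an aggregator with many buses can push the market toward any nearby one. This raises the question studied here: *under random loads, how large can the expected curtailment profit be, in terms of the aggregator's size and the detection threshold?*

### A. Summary of Contributions

We answer this question up to constant factors. We use the market of [1], with LMPs confined to $[0,L]$ and independent Gaussian load errors. The aggregator has the same output and the same detection threshold at each of its $k$ buses. Two ratios govern the answer. The ratio $x$ is the total curtailment that can be hidden, and $y$ is the aggregator's total output, both divided by the standard deviation of the total load at its buses. Profit is measured as a fraction of the aggregator's revenue at price $L$.

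First, we settle radial networks as a benchmark. The worst-case expected profit is of order $\min\{x,1\}$ (Theorem 1). The same upper bound holds on every network if the aggregator curtails uniformly or cannot observe the loads.

Second, we prove that on every network the expected profit is at most $\min\{k^{1/4}x,\sqrt x,y,1\}$ (Theorem 4). The number of lines, their parameters and the number of price regions play no role. The factor $k^{1/4}$ can be reduced when few lines are congested on average under slightly stressed loads (Proposition 5).

Third, we show that this bound has the right order for all values of the parameters, even on planar networks (Theorem 6). Thus the worst meshed networks exceed the radial benchmark by a factor of order up to $k^{1/4}$, and never by more. Over a range of parameters, halving their worst-case profit requires a threshold about four times smaller.

### B. Related Work

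*Manipulation of LMPs.* The curtailment profit and the detection threshold come from [1], which gives algorithms for a known state and reports the growth of profit with size experimentally. Recent work treats strategic spatial load shifting [2], and manipulation by storage together with capacity limits that restrain it [3]. Large fluctuations of LMPs under random injections are studied in [4]. We know of no earlier tight bound on the expected optimal curtailment profit.

*Uncertainty in large markets.* The idea that noise limits a participant's influence on prices appears in Swinkels [5] and is developed in [6]–[8]. The closest of these is Cole and Tao [6], who treat Walrasian auctions with random supply. They assume gross substitutes, and their bound contains a binomial coefficient in the number of goods and the size of a bidder's demand. Theorem 1 is a simple argument in this tradition, and our bound by $y$ is the usual comparison with the Vickrey payment. Our main results concern meshed networks, where prices lack the monotonicity that substitutes provide.

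*Convex functions in high dimension.* LMPs are subgradients of a convex function. Carlier, Delalande and Mérigot [9] bound the average oscillation of subgradients over small balls, for Lebesgue measure and with a constant exponential in the dimension. Lemma 3 averages over a half-space, much as their proof uses a half-ball. The exponent $1/4$ also governs the largest Gaussian perimeter of a convex set, by results of Ball [10] and Nazarov [11], and Nazarov's random polytopes suggested our use of random price vectors. To keep the network small, we borrow the hierarchical lattices of Derrida and Griffiths [12]. We control their fluctuations through the spacings of order statistics, as in Boucheron and Thomas [13].

## II. System Model

We follow the notation of [1]. The network is connected and has $n$ buses and $t$ lines with positive susceptances. Bus $i$ has generation $p_i$, load $d_i$, offer price $c_i\in[0,L]$ and finite redispatch limits $\underline{\Delta p}_i\le0\le\overline{\Delta p}_i$. Let $G$ be the matrix of shift factors and $B$ the incidence matrix. The feasible flows form the set
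$$\mathcal F=\{f\in\operatorname{range}(G):\underline f\le f\le\overline f\},$$
where $\underline f\le0\le\overline f$ and infinite line limits are allowed.

### A. Real-Time Prices

In [1] the redispatch limits are hard constraints. Under random loads the market must also clear when they cannot be met, so we price a shortfall at the cap $L$ and a surplus at zero. Let $C_i$ be the convex piecewise linear function with $C_i(0)=0$ whose slope is $0$ below $\underline{\Delta p}_i$, $c_i$ between the two limits, and $L$ above $\overline{\Delta p}_i$. At load vector $z$ the operator solves
$$V(z)=\min_{f\in\mathcal F}\ \sum_{i=1}^n C_i\big((Bf)_i-p_i+z_i\big).\tag{1}$$

The function $V$ is finite, convex, piecewise linear and nondecreasing. An LMP vector $\lambda(z)$ is a subgradient of $V$ at $z$. It lies in $[0,L]^n$ and is unique for almost every $z$. Whenever the program of [1] has an LMP vector in $[0,L]^n$, that vector is also an LMP vector of (1).

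### B. Load Uncertainty

The load is $d=\bar d+\sigma Z$, where $\bar d$ is a forecast, $\sigma>0$, and $Z$ is a standard Gaussian vector. All other data, including $p$, are fixed before $Z$ is drawn. We call a network with these data a *market*.

By conditioning, the upper bounds in Theorems 1 and 4 also hold when $\bar d$ is random and independent of $Z$. They therefore cover correlated Gaussian loads with covariance at least $\sigma^2I$.

## III. The Expected Profit of the Aggregator

The aggregator produces $q$ at each bus of a set $N_a$ of size $k$. We write $\mathbf 1$ for the indicator vector of $N_a$. After observing $d$, the aggregator chooses a curtailment $\alpha$ supported on $N_a$ with $0\le\alpha_i\le\tau$, where $0<\tau\le q$. As in [1], its curtailment profit is
$$\gamma(\alpha)=\lambda(d+\alpha)\cdot(q\mathbf 1-\alpha)-\lambda(d)\cdot q\mathbf 1.\tag{2}$$

Let $\gamma^*(d)$ be the supremum of (2), with ties among LMPs broken in the aggregator's favor. Our lower bounds use only curtailments at which the LMPs are unique, so the results hold under any tie-breaking rule.

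**Definition 1.** The *relative expected curtailment profit* is
$$\bar\gamma=\frac{\mathbb E\,\gamma^*(d)}{Lkq}\in[0,1].$$

Throughout, $\Phi$ is the standard normal distribution function, $|\cdot|$ is the Euclidean norm, and
$$x=\frac{\tau\sqrt k}{\sigma},\qquad y=\frac{q\sqrt k}{\sigma},\qquad \rho(x)=2\Phi(x/2)-1 .$$
Since $\rho$ is concave on $[0,\infty)$, we have $\tfrac13\min\{x,1\}\le\rho(x)\le\min\{x/\sqrt{2\pi},1\}$.

## IV. Bounding the Curtailment Profit

We start with radial networks, then give an upper bound for all networks, and finally show that it is attained.

### A. A Tight Bound for Radial Networks

On a tree, more load at one bus cannot lower the price at another. Full curtailment then maximizes all prices at once, and it merely shifts the distribution of the load. This gives the following two results, proved in Appendix A.

**Theorem 1.** *Every market on a radial network has $\bar\gamma\le\rho(x)$. For all values of the parameters, some market on a path of $k$ buses has $\bar\gamma=\big(1-\frac{\tau}{2q}\big)\rho(x)$.*

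**Proposition 2.** *On any network, the expected profit is at most $Lkq\,\rho(x)$ if $\alpha$ must be a multiple of $\mathbf 1$, or if $\alpha$ must be chosen independently of $d$.*

An aggregator can therefore beat the radial benchmark only if the network has loops, it knows something about the current loads, and it treats its buses differently.

### B. An Upper Bound for General Networks

With loops, the best curtailment depends on the state in a complicated way. The key step is to bound all curtailments at once by a single average. Define
$$D(v)=V(d+v)-V(d)-\lambda(d)\cdot v\ \ge 0 .$$
Let $\xi$ be a standard Gaussian vector on $N_a$, zero elsewhere and independent of $d$.

**Lemma 3.** *For every $d$ at which the LMPs are unique and every $u>0$,*
$$\gamma^*(d)\le\frac{2q}{u}\,\mathbb E_\xi\,D\big(u\mathbf 1+\tau\sqrt{\pi k/2}\;\xi\big).$$

The right-hand side can be estimated by solving ordinary dispatch problems. Averaged over $d$, it measures how the expected dispatch cost responds to a small increase in the mean and variance of the load. This leads to the next theorem. Both statements are proved in Appendix B.

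**Theorem 4.** *Every market satisfies*
$$\bar\gamma\le\Psi:=\min\{k^{1/4}x,\ \sqrt x,\ y,\ 1\}.$$

When congestion is sparse, the number of binding lines essentially replaces $k$ in the first term. The proof is in Appendix C.

**Proposition 5.** *Let $t\ge1$, $m\ge0$ and $F=\big(2\pi(m+1)\ln(4t)\big)^{1/4}$. Suppose that at the stressed load*
$$d+\tau\sqrt{\pi/2}\,\big(F\mathbf 1+\sqrt k\,\xi\big)$$
*the expected number of binding lines in the dispatch is at most $m$. Then $\bar\gamma\le Fx$.*

### C. A Matching Lower Bound for Planar Networks

The following theorem, proved in Appendix D, shows that no term of $\Psi$ can be improved by more than a constant.

**Theorem 6.** *For every $\epsilon>0$ there are constants $c_\epsilon,C_\epsilon>0$ such that, for all $k\ge1$, $L,\sigma>0$ and $0<\tau\le q$:*

1. *some market with at most $\exp(C_\epsilon k^\epsilon)$ buses has $\bar\gamma\ge c_\epsilon\Psi$;*
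2. *some market with at most $(2k)^{C_\epsilon}$ buses has $\bar\gamma\ge c_\epsilon k^{-\epsilon}\Psi$.*

*Both networks are planar, with finite positive line limits.*

Informally, the market has a ladder of price levels, and the total load decides roughly which level applies. Each level comes with many spatial price patterns, and patterns from different levels are nearly orthogonal. In a typical state, the next level up contains a pattern that almost clears the market. The aggregator curtails in the shape of that pattern. This favors it over every pattern of every lower level, and the average price rises by at least one step.

## V. The Impact of Size and Monitoring

Suppose that $\tau\le\sigma\le q$, so that $y\ge1$. Theorems 1, 4 and 6 then give the following orders for the worst-case value of $\mathbb E\gamma^*/(Lq)$.

| Size of the aggregator | Radial networks | All networks |
|---|---|---|
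| $k\le\sigma/\tau$ | $(\tau/\sigma)\,k^{3/2}$ | $(\tau/\sigma)\,k^{7/4}$ |
| $\sigma/\tau\le k\le(\sigma/\tau)^2$ | $(\tau/\sigma)\,k^{3/2}$ | $(\tau/\sigma)^{1/2}\,k^{5/4}$ |
| $k\ge(\sigma/\tau)^2$ | $k$ | $k$ |

The worst-case profit *per bus* thus grows with size until $k$ is of order $(\sigma/\tau)^2$. This is a worst-case counterpart of the growth observed in [1].

The results also determine how tight monitoring has to be. Suppose that $y\ge1$ and that a regulator wants to guarantee $\bar\gamma\le\delta$ for a small $\delta$. The largest admissible threshold is
$$\tau=\Theta\Big(\frac{\delta\sigma}{\sqrt k}\Big)\ \text{ over radial networks},\qquad \tau=\Theta\Big(\frac{\delta\sigma}{\sqrt k}\max\{\delta,k^{-1/4}\}\Big)\ \text{ over all networks}.$$

For illustration, take $q=10$ MW and $\tau=0.1$ MW as in [1], with $\sigma=5$ MW and $k=14$. The expected profit is at most 3% of $Lkq$ on any radial network and at most 15% on any network.

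## VI. Concluding Remarks

With bounded prices and Gaussian load errors, the worst-case value of undetectable curtailment is determined, up to constants, by the aggregator's size, its output and the detection threshold. Loops can raise it by a factor of order $k^{1/4}$, and planarity does not prevent this.

These are worst-case statements. The networks of Theorem 6 are artificial, and their line parameters span many orders of magnitude. The price cap also usually far exceeds typical prices. We have not determined whether polynomially many buses suffice without the loss $k^{-\epsilon}$, or whether Proposition 5 is tight.

## Appendix

### A. Proofs of Theorem 1 and Proposition 2

Let $P(z)=\mathbf 1\cdot\lambda(z)\in[0,kL]$. For a fixed vector $v$, the total variation distance between the laws of $d+v$ and $d$ is $\rho(|v|/\sigma)$. Hence
$$\mathbb E[P(d+v)-P(d)]\le kL\,\rho(|v|/\sigma).\tag{3}$$
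Since prices are nonnegative,
$$\gamma(\alpha)\le q\,[P(d+\alpha)-P(d)].\tag{4}$$

If $\alpha$ is independent of $d$, apply (3) with $v=\alpha$ and use $|\alpha|\le\tau\sqrt k$. If $\alpha$ is a multiple of $\mathbf 1$, convexity of $V$ gives $P(d+\alpha)\le P(d+\tau\mathbf 1)$ almost surely, and we apply (3) with $v=\tau\mathbf 1$. This proves Proposition 2.

On a tree, $\mathcal F$ is a box. By linear programming duality, the LMP vectors at $z$ are the maximizers over $[0,L]^n$ of
$$H_z(\lambda)=\lambda\cdot(z-p)-\sum_iC_i^*(\lambda_i)+\sum_{l=(i,j)}\ \inf_{\underline f_l\le f_l\le\overline f_l}f_l(\lambda_i-\lambda_j),$$
where $C_i^*$ is the convex conjugate of $C_i$. Each line contributes a concave function of $\lambda_i-\lambda_j$, so $H_z$ is supermodular. We use the standard argument of [14]. If $z\le z'$, and $\lambda,\lambda'$ are maximizers at $z,z'$, then
$$H_{z'}(\lambda\vee\lambda')-H_{z'}(\lambda')\ge H_{z'}(\lambda)-H_{z'}(\lambda\wedge\lambda')\ge H_z(\lambda)-H_z(\lambda\wedge\lambda')\ge0 .$$
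So $\lambda\vee\lambda'$ is a maximizer at $z'$. The maximizer at $z'=d+\tau\mathbf 1$ is almost surely unique, and then $\lambda(d+\alpha)\le\lambda(d+\tau\mathbf 1)$ for every admissible $\alpha$. Now (3) and (4) give $\bar\gamma\le\rho(x)$.

For the example, take a path of $k$ buses with unlimited lines and zero redispatch limits, so that $V(z)=L\big(\sum_i(z_i-p_i)\big)_+$. Choose the forecast so that the surplus $R=\sum_i(p_i-d_i)$ has mean $k\tau/2$. Almost surely, $\gamma^*=L(kq-R)$ if $0<R<k\tau$, and $\gamma^*=0$ otherwise. This event has probability $\rho(x)$, and by symmetry $R$ has conditional mean $k\tau/2$ on it. ∎

### B. Proofs of Lemma 3 and Theorem 4

Fix the loads outside $N_a$ and regard all vectors as elements of $\mathbb R^k$. Put $\sigma_0=\tau\sqrt{\pi k/2}$. Let $\alpha$ be admissible, let $\lambda'$ be any LMP vector at $d+\alpha$, and let $g=\lambda'-\lambda(d)$. By (4), $\gamma(\alpha)\le q\,g\cdot\mathbf 1$.

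*Proof of Lemma 3.* We may assume $g\ne0$. Since $g$ is a subgradient of $D$ at $\alpha$ and $D\ge0$, we have $D(v)\ge\max\{0,\,g\cdot(v-\alpha)\}$ for all $v$. Keeping only the half-space $g\cdot\xi>0$ gives
$$\mathbb E_\xi D(u\mathbf 1+\sigma_0\xi)\ge\frac{u\,g\cdot\mathbf 1}{2}+\frac{\sigma_0|g|}{\sqrt{2\pi}}-\frac{g\cdot\alpha}{2}\ge\frac{u\,g\cdot\mathbf 1}{2},$$
because $\sigma_0/\sqrt{2\pi}=\tau\sqrt k/2\ge|\alpha|/2$. ∎

*Proof of Theorem 4.* By Fubini's theorem and (3), for every $u>0$,
$$\mathbb E D(u\mathbf 1)=\int_0^u\mathbb E[P(d+u'\mathbf 1)-P(d)]\,du'\le\frac{kL\,u^2\sqrt k}{2\sigma\sqrt{2\pi}}.\tag{5}$$
Convexity and monotonicity of $V$ give
$$\lambda'\cdot(u\mathbf 1-\alpha)\le V(d+u\mathbf 1)-V(d+\alpha)\le V(d+u\mathbf 1)-V(d).\tag{6}$$

With $u=q$, (6) says that $\gamma(\alpha)\le D(q\mathbf 1)$. Hence $\bar\gamma\le y/(2\sqrt{2\pi})\le y$.

For general $u$, (6) gives $u\,g\cdot\mathbf 1\le D(u\mathbf 1)+kL\tau$. Hence
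$$\bar\gamma\le\frac{u\sqrt k}{2\sigma\sqrt{2\pi}}+\frac\tau u .$$
The choice $u=2\tau/\sqrt x$ yields $\bar\gamma\le\big(\frac1{\sqrt{2\pi}}+\frac12\big)\sqrt x\le\sqrt x$.

For the remaining term, let $\sigma_1=\sqrt{\sigma^2+\sigma_0^2}$, so that $\sigma_1-\sigma\le\sigma_0^2/(2\sigma)$. The vector $d+u\mathbf 1+\sigma_0\xi$ has the same law as $\tilde d=\bar d+u\mathbf 1+\sigma_1Z$. Therefore
$$\mathbb E D(u\mathbf 1+\sigma_0\xi)-\mathbb E D(u\mathbf 1)=\mathbb E\big[V(\tilde d)-V(\tilde d-(\sigma_1-\sigma)Z)\big]\le(\sigma_1-\sigma)\,\mathbb E[\lambda(\tilde d)\cdot Z].$$
Now average over the other loads as well, and let $\omega\ge0$ be any number with
$$\mathbb E[\lambda(\tilde d)\cdot Z]\le\omega kL/\sqrt{2\pi}.\tag{7}$$
Lemma 3 and (5) give
$$\bar\gamma\le\frac1{\sigma\sqrt{2\pi}}\Big(u\sqrt k+\frac{\sigma_0^2\omega}{u}\Big).\tag{8}$$
Since $\lambda\cdot Z\le L\sum_i(Z_i)_+$, we may take $\omega=1$. With $u=\sigma_0k^{-1/4}$, the right-hand side of (8) equals $k^{1/4}x$. ∎

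### C. Proof of Proposition 5

Keep the notation of Appendix B and take $u=\sigma_0F/\sqrt k$. Then $\tilde d$ has the law of the stressed load. Let $I$ be the random set of binding lines at $\tilde d$.

By the optimality conditions of (1), the LMP vector is a constant vector plus a combination of the rows of $G$ indexed by $I$. For any set $I'$ of lines, restrict the span of the constant vectors and the rows in $I'$ to $N_a$. Let $\Pi_{I'}$ be the orthogonal projection onto this subspace, whose dimension is at most $\#I'+1$. The vector $\lambda(\tilde d)-\frac L2\mathbf 1$ lies in the range of $\Pi_I$ and has norm at most $L\sqrt k/2$. Thus
$$\mathbb E[\lambda(\tilde d)\cdot Z]\le\tfrac12L\sqrt k\;\mathbb E|\Pi_IZ|.$$

For a fixed set $I'$ we have $\mathbb E\exp(|\Pi_{I'}Z|^2/4)\le2^{(\#I'+1)/2}$. Summing over all sets gives
$$\mathbb E\exp\Big(\tfrac14|\Pi_IZ|^2-\#I\,\ln(\sqrt2\,t)\Big)\le\sqrt2\sum_{I'}t^{-\#I'}=\sqrt2\,(1+1/t)^t\le4 .$$
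By Jensen's inequality, $\mathbb E|\Pi_IZ|^2\le4(m+1)\ln(4t)$. So (7) holds with $\omega=F^2/\sqrt k$, and (8) becomes $\bar\gamma\le Fx$. ∎

### D. Proof of Theorem 6

Rescale prices and quantities so that $L=\sigma=1$, and let $N_a=\{1,\dots,k\}$. For a finite convex function $U$ of at least $k$ variables, define
$$\Lambda(U)=\mathbb E\sup_{\alpha\in[0,\tau]^k\cap\mathbb Q^k}\big[\nabla U(Z+\alpha)\cdot(q\mathbf 1-\alpha)-\nabla U(Z)\cdot q\mathbf 1\big].$$
All these gradients exist almost surely. If $U$ is the dispatch cost of a market as a function of the load errors, then $\mathbb E\gamma^*\ge\Lambda(U)$.

When finite convex functions converge pointwise, their gradients converge at every point where they and the limit are differentiable [15, Thm. 24.5]. The supremum above is nonnegative, so Fatou's lemma gives
$$U_T\to U\text{ pointwise}\quad\Longrightarrow\quad\liminf_{T\to\infty}\Lambda(U_T)\ge\Lambda(U).\tag{9}$$

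We first show that a planar market can imitate any bounded linear program.

**Lemma 7 (Realization).** *Let $Q\subset[0,1]^k\times[0,1]^N$ be a nonempty set cut out of the cube by linear equations with at most $\nu\ge k+N$ nonzero coefficients. For $b\in\mathbb R^N$, let*
$$U(z)=\max\{z\cdot\lambda+b\cdot\varphi:(\lambda,\varphi)\in Q\}.$$
*Some market on a planar network with $O(\nu^2)$ buses and finite positive line limits has $\mathbb E\gamma^*\ge\Lambda(U)/2$.*

*Proof.* We rewrite the equations in three steps, without changing $U$.

*Planarity.* Draw the incidence graph of variables and equations with at most $\nu^2$ simple crossings. The crossings cut each edge into segments. The segment at the variable end keeps the original variable, every other segment gets a new one, and the equation uses the variable of its adjacent segment. At a crossing with segment variables $a_1,\dots,a_4$ in cyclic order, add a variable $a$ and the equations
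$$a_1+a_2=2a,\qquad a_2+a_3=2a,\qquad a_3+a_4=2a.$$
For variables in $[0,1]$, they impose exactly $a_1=a_3$ and $a_2=a_4$. Place $a$ at the crossing and the equations in three of the four sectors. The incidence graph is now planar.

*Signs.* Replace each term $-a\zeta$ with coefficient $-a<0$ by $a\zeta'-a$, with a new variable $\zeta'$ and a new equation $\zeta+\zeta'=1$. This subdivides an edge.

*Scaling.* Fix $\eta\in(0,1)$. Replace each variable $\zeta$ other than $\lambda_1,\dots,\lambda_k$ by $\hat\zeta=\eta\zeta$, dividing its coefficients by $\eta$, in the objective as well. Enforce $\hat\zeta\le\eta$ by a new variable $\check\zeta$ and the equation $\hat\zeta+\check\zeta=\eta$. This adds pendant paths.

The system now reads $A\zeta=e$, $0\le\zeta\le1$, with $A\ge0$. Normalize each row of $A$ to sum to one. Feasibility then implies $e_g\in[0,1]$ for each equation $g$.

Next we build an idealized network. Each variable $j$ is a bus with zero redispatch limits, and the buses of $\lambda_1,\dots,\lambda_k$ form $N_a$. Each equation $g$ is a bus with offer $e_g$ and unlimited redispatch. If $A_{gj}>0$, join $g$ to $j$ by an unlimited line of susceptance $A_{gj}$. Join the neighbors of each $g$ in a path, following their order around $g$, by lines of limit zero. Connect different components by further lines of limit zero between variable buses. This network is planar.

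In a feasible flow, all neighbors of $g$ have the same phase angle. The injection $v_g$ at $g$ therefore splits among them in the proportions $A_{gj}$. Conversely, every vector $v$ is feasible: use angle $v_g$ at $g$ and angle zero at all variable buses. With net loads $z=d-p$, the dispatch cost is, by duality,
$$\min_v\Big[\sum_ge_g(v_g+z_g)+\sum_j\big(z_j-(A^Tv)_j\big)_+\Big]=\sum_ge_gz_g+\max_{A\zeta=e,\ 0\le\zeta\le1}\ \sum_jz_j\zeta_j .$$

Set the forecast net load to $b_j/\eta$ at the bus of $\hat\varphi_j$, and to zero elsewhere. The term $\sum_ge_gz_g$ does not affect $\Lambda$. Every auxiliary variable lies in $[0,\eta]$, so the maximum differs from $U(Z_1,\dots,Z_k)$ by at most $\eta\|Z\|_1$. By (9), we can fix $\eta$ so that the idealized cost $V$ has $\Lambda(V)\ge\frac34\Lambda(U)$.

Finally, replace the zero line limits by $\pm1/T$, and the infinite line and redispatch limits by $\pm T$. Call the resulting cost $V_T$, and fix a load vector. An optimal idealized dispatch remains feasible at the same cost for large $T$, so $V_T\le V$ eventually. Finite redispatch limits can only raise costs, because $e_g\in[0,1]$. Relaxing the zero limits saves at most $\|\mu\|_1/T$, where $\mu$ is a vector of optimal multipliers for them. Hence $V_T\to V$ pointwise, and (9) finishes the proof. ∎

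We now construct the price patterns. Fix integers $s\ge2$ and $h\ge1$, and put $r=1024\,s^h$. A *code of depth 0* is a single vector of 1024 independent uniform entries in $[-1,1]$. A *code of depth $i+1$* is the union of $2^s$ independent sets, each the Cartesian product of $s$ independent codes of depth $i$.

Each word of a depth-$h$ code $\mathcal C$ is uniform on $[-1,1]^r$. The number of words is
$$2^{s+s^2+\dots+s^h}\le e^{2s^h}=e^{r/512}.\tag{10}$$
Let $X(w)=\max_{u\in\mathcal C}u\cdot w$ be the *score* of the code, and let $\bar X(w)$ be its mean over the random code.

**Lemma 8 (Small fluctuations).** *There is an absolute constant $K\ge1$ such that, if $w\sim N(0,2I_r)$ is independent of the code, then $\mathbb E|X(w)-\bar X(w)|\le K^h$.*

*Proof.* Write $\delta(Y)=\mathbb E|Y-\mathbb EY|$. We use three standard facts about real random variables with log-concave densities [16], [17].

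- The class is closed under independent sums. Its distribution functions are log-concave, so it is also closed under maxima of i.i.d. copies.
- The mean residual life $\mathbb E[Y-a\mid Y>a]$ is nonincreasing in $a$.
- By Borell's lemma, $\mathbb E\exp\big(|Y-\mathbb EY|/(K_0\delta(Y))\big)\le2$ for an absolute constant $K_0$.

Let $Y$ be such a variable, and let $M_j$ be the maximum of $j$ independent copies. Let $g_j$ be the expected gap between the two largest copies. It equals the expected mean residual life at the second largest copy, so it is nonincreasing in $j$. Deleting a random copy shows that $\mathbb EM_j-\mathbb EM_{j-1}=g_j/j$. Take $b=2^s$, and let $M_b'$ be an independent copy of $M_b$. Then
$$\delta(M_b)\le\mathbb E|M_b-M_b'|=2(\mathbb EM_{2b}-\mathbb EM_b)\le2g_b\ln2,$$
while $\mathbb EM_b-\mathbb EY\ge g_b\sum_{j=2}^b1/j\ge g_bs/2$. Therefore
$$\delta(M_b)\le\frac3s\,(\mathbb EM_b-\mathbb EY).\tag{11}$$

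Fix $w$ with no zero entry. The score of a depth-$i$ code on its block of $w$ has the form $M_b$, where $Y$ is a sum of $s$ independent scores of depth $i-1$. By induction, all scores have log-concave densities. Let $\delta_i$ be the largest value of $\delta$ among the scores of depth $i$.

At depth one, on a block $w_I$, we have $\mathbb Ee^{aY}\le e^{a^2|w_I|^2/2}$ for all real $a$. Hence $\mathbb EM_b-\mathbb EY\le\sqrt{2s\ln2}\,|w_I|$, and (11) gives
$$\delta_1\le4\max_I|w_I|/\sqrt s.$$

At depth $i+1$, Borell's lemma and independence give $\mathbb E\exp\big((Y-\mathbb EY)/(K_0\delta_i)\big)\le2^s$. Bounding the maximum of $b$ exponentials by their sum, we get $\mathbb EM_b-\mathbb EY\le K_0\delta_i\ln(4^s)$. By (11), $\delta_{i+1}\le5K_0\delta_i$.

There are $s^{h-1}$ blocks at depth one, each of length $1024s$. By Gaussian concentration,
$$\mathbb E\max_I|w_I|\le\sqrt2\big(32\sqrt s+\sqrt{2h\ln s}\big).$$
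Thus $\mathbb E\delta_h\le4\sqrt2\,(32+\sqrt{2h})(5K_0)^{h-1}$, which is at most $K^h$ for a suitable $K$. ∎

**Lemma 9.** *There are absolute constants $c,r_0>0$ such that, if $r=1024s^h\ge r_0$ and $k=2r$, then some market has $\bar\gamma\ge cK^{-h/2}\Psi$. Its network is planar, has $O\big(k^4(s2^s)^{2h}\big)$ buses, and has finite positive line limits.*

*Proof.* Put $\Delta=K^h$ and
$$J^*=\min\big\{x^{-1/2},\ k^{1/4}/\sqrt{32\Delta}\big\}.$$
If $J^*<1$, then $\min\{x,1\}\ge\Psi/\sqrt{32\Delta}$. The path of Theorem 1 then suffices, with large finite line limits by (9). So assume $J^*\ge1$, and set
$$J=\lfloor J^*\rfloor,\qquad\Gamma=\frac{\sqrt k}{2J^2}\ge16\Delta .$$

*Step 1: The cost function.* Take independent depth-$h$ codes $\mathcal C_0,\dots,\mathcal C_J$ with scores $X_0,\dots,X_J$. For $z=(z',z'')\in\mathbb R^r\times\mathbb R^r$, write $S=\mathbf 1\cdot z$ and $w=z'-z''$. Define
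$$U=\max_{0\le\ell\le J}U_\ell,\qquad U_\ell(z)=\Big(\frac14+\frac\ell{2J}\Big)S+\frac{X_\ell(w)}4-\frac{\Gamma\ell^2}2 .$$
The price vectors of level $\ell$ are $\big(\frac14+\frac\ell{2J}\big)\mathbf 1+\frac14(u,-u)$ with $u\in\mathcal C_\ell$. They lie in $[0,1]^k$, and their entries sum to $k\big(\frac14+\frac\ell{2J}\big)$.

Let $\theta=JS/\sqrt k$ and $\varepsilon_\ell=(X_\ell(w)-\bar X(w))/4$. Up to a term that does not depend on $\ell$,
$$U_\ell=\varepsilon_\ell-\Gamma(\ell-\theta)^2/2.\tag{12}$$
For standard Gaussian $z$, the variables $\theta\sim N(0,J^2)$ and $w\sim N(0,2I_r)$ are independent.

*Step 2: Choosing the codes.* Call the codes *separated* if $|u|^2\ge r/4$ for every word, and $u\cdot u'\le r/8$ for all words of different codes. By Hoeffding's inequality, a single one of these conditions fails with probability at most $e^{-r/128}$. By (10), separation fails with probability at most $2(J+1)^2e^{-r/256}$. Since $J\le k^{1/4}$, this is at most $1/4$ when $r_0$ is large.

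Call $j\in\{0,\dots,J-1\}$ *good* if $|\varepsilon_j|,|\varepsilon_{j+1}|\le\Gamma/8$, and $|\varepsilon_\ell|\le\Gamma i^2/4$ whenever $\ell$ is at distance $i\ge1$ from $\{j,j+1\}$. This depends only on the codes and $w$. By Lemma 8 and Markov's inequality, $j$ fails to be good with probability at most
$$\frac\Delta4\Big(\frac{16}\Gamma+\sum_{i\ge1}\frac8{\Gamma i^2}\Big)\le\frac{8\Delta}\Gamma\le\frac12 .$$
We can therefore fix separated codes for which the expected number of good indices, over $w$, is at least $J/4$.

*Step 3: Near ties.* Let $j$ be good and $\theta\in[j,j+1]$. By (12), a level at distance $i\ge1$ from $\{j,j+1\}$ trails the nearer of these two levels by at least $\Gamma(i^2/2-i^2/4-1/8)>0$. Moreover,
$$U_{j+1}-U_j=\Gamma(\theta-\theta_j),\qquad\theta_j=j+\tfrac12+\frac{\varepsilon_j-\varepsilon_{j+1}}\Gamma\in\big[j+\tfrac14,\,j+\tfrac34\big].$$
Set
$$\tau'=\min\Big\{\tau,\ \frac q{2J},\ \frac8{J^2\sqrt k}\Big\},\qquad\beta=\frac{\tau'k}{64}\le\frac\Gamma4 .$$
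If $\theta\in(\theta_j-\beta/\Gamma,\theta_j)$, then level $j$ alone attains the maximum, and level $j+1$ trails it by less than $\beta$.

Let $\mathcal E$ be the event that $\theta$ lies in such an interval for some good $j$. These intervals are disjoint, $\theta$ is independent of $w$, and its density is at least $1/(5J)$ on $[0,J]$. Hence
$$\Pr(\mathcal E)\ge\frac J4\cdot\frac\beta\Gamma\cdot\frac1{5J}=\frac{J^2\tau'\sqrt k}{640}.$$

*Step 4: The curtailment.* On $\mathcal E$, let $u\in\mathcal C_{j+1}$ attain $X_{j+1}(w)$, and curtail by
$$\alpha=\frac{\tau'}2\big(\mathbf 1+(u,-u)\big)\in[0,\tau]^k .$$
This adds $\tau'k/2$ to $S$ and $\tau'u$ to $w$. By separation, $X_{j+1}$ rises by at least $\tau'r/4$, and every other score rises by at most $\tau'r/8$. The increase in $S$ favors higher levels. So $U_{j+1}$ gains at least $\tau'r/32=\beta$ on every $U_\ell$ with $\ell\le j$, and it now strictly exceeds all of them. This strict inequality persists for nearby rational curtailments.

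The sum of the aggregator's prices therefore rises by at least $k/(2J)$. The withheld energy is worth at most $\tau'k/2\le kq/(4J)$. So the supremum in the definition of $\Lambda(U)$ is at least $kq/(4J)$ on $\mathcal E$, and
$$\frac{\Lambda(U)}{kq}\ge\frac{J\tau'\sqrt k}{2560}=\frac1{2560}\min\Big\{Jx,\ \frac y2,\ \frac8J\Big\}.$$
Since $J^*/2\le J\le x^{-1/2}$, the minimum is at least $\Psi/(2\sqrt{32\Delta})$.

*Step 5: The network.* Represent each depth-0 code by an arc, each product by a series composition, and each union by a parallel composition. Give each $\mathcal C_\ell$ an entry arc of weight $-\Gamma\ell^2/2$, and place the $J+1$ codes in parallel. The resulting acyclic graph has $(J+1)((s2^s)^h+1)$ arcs, and its source-sink paths correspond to the pairs $(\ell,u)$.

The price vector of $(\ell,u)$ is a linear function of the incidence vector of its path. An entry arc contributes to $k$ coordinates, and any other arc to at most 2048. Unit flows are convex combinations of paths, so $U$ has the form in Lemma 7, with $\varphi$ the unit flow and $\nu=O(k^2(s2^s)^h)$. Lemma 7 completes the proof. ∎

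It remains to choose $s$ and $h$.

- For part 1 of Theorem 6, fix $h=\lceil1/\epsilon\rceil$ and take the largest $s$ with $2r\le k$. Then $K^{h/2}$ depends only on $\epsilon$. Since $s\le k^\epsilon$, the network has $\exp(O_\epsilon(k^\epsilon))$ buses.
- For part 2, fix $s\ge2$ with $s^\epsilon\ge\sqrt K$ and take the largest $h$ with $2r\le k$. Then $K^{h/2}\le k^\epsilon$ and $(s2^s)^h=k^{O_\epsilon(1)}$.

When $k$ exceeds a constant depending on $\epsilon$, these choices satisfy $s\ge2$, $h\ge1$ and $r\ge r_0$, and the ratio $2r/k$ is bounded below in terms of $\epsilon$. Apply Lemma 9 to $2r$ of the aggregator's buses. Fix the prices at its other buses by adding the equations $\lambda_i=0$ to $Q$. (In the case $J^*<1$, use the path on all $k$ buses.) Passing from $k$ to $2r$ multiplies $k\Psi$ by at least $(2r/k)^{7/4}$, so only a constant factor is lost.

For the remaining bounded values of $k$, the path of Theorem 1 has $\bar\gamma\ge\min\{x,1\}/6\ge k^{-1/4}\Psi/6$. By (9), its line limits can be made finite with an arbitrarily small loss. ∎
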